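# Sharp Generalization Errors for Weighted Fourier Regression on Complete and Incomplete Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Engquist, Ren and Yang computed the generalization error of Fourier regression with weights on both the parameters and the data. In their formula the data weight enters through a singular value decomposition that is not known explicitly. We evaluate this term asymptotically. With $N$ equispaced samples and $p\sim rN$ features, $0<r<1$, a data weight of exponent $\alpha\neq0$ increases the error by a relative amount asymptotic to an explicit constant times $N^{2|\alpha|-1}(\log N)^{-2|\alpha|}$. This holds with or without noise. We then let each sample be missing with probability $1-q$. The best error over all weightings now loses a power of $N$, which we compute, on an explicit interval of ratios $r$. For $q=1/2$ the interval is $|r-1/2|<1/\pi$.

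## 1 Introduction

Suppose that the random Fourier series
$$f_\theta(x)=\sum_{k=0}^{P-1}\theta_ke^{ikx},\qquad P=\mu N,\quad \mu\in\mathbb N,$$
is observed through $y_j=f_\theta(2\pi j/N)+\delta_j$ for $0\le j<N$. Put $t_k=1+k$ and $\Lambda_n=\operatorname{diag}(t_0,\dots,t_{n-1})$. The vectors $\theta$ and $\delta$ are centered and independent, with
$$\mathbb E\theta\theta^*=c_\gamma\Lambda_P^{-2\gamma},\qquad \mathbb E\delta\delta^*=\sigma^2I,\qquad c_\gamma^{-1}=\sum_{k<P}t_k^{-2\gamma},\quad\gamma\ge0 .$$
Let $\Psi=(e^{2\pi ijk/N})_{j<N,\,k<p}$. Engquist, Ren and Yang (2022), referred to below as ERY, study the estimator
$$\hat\theta^\delta=\Lambda_p^{-\beta}\big(\Lambda_N^{-\alpha}\Psi\Lambda_p^{-\beta}\big)^+\Lambda_N^{-\alpha}y,\tag{1}$$
padded with zeros to length $P$. Its generalization error splits into a noise-free part and a noise part:
$$\mathcal E^\delta=\mathbb E\|\hat\theta^\delta-\theta\|^2=\mathcal E^0+\mathcal E_{\rm noise}.$$

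**Previous work on weighted Fourier regression.** Xie, Chou, Rauhut and Ward (2022) found $\mathcal E^0$ for $\alpha=0$. Theorem 3.1 and Lemma 4.1 of ERY add the data weight and the noise. When $p$ is a multiple of $N$, their formulas are explicit and do not involve $\alpha$. When $p<N$, the formulas contain the singular values and vectors of an $N\times(N-p)$ matrix, and the dependence on $\alpha$ is explored numerically. We know of no later evaluation of these terms.

Both papers use every grid point. Belkin, Hsu and Xu (2020) and Xu, Shen and Zhao (2026) treat random subsets of the grid, but they also choose the frequencies at random and use no weights. The limiting error is then infinite only at the interpolation threshold. Consecutive frequencies are known to behave worse. Haikin and Zamir (2016) report strong amplification under random erasures. Nordio, Chiasserini and Viterbo (2007) observe power laws for small eigenvalues in simulations with independent nodes. Shah and Urschel (2026) study the worst-case conditioning of Fourier submatrices.

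**Main contributions.** There are three.

1. We find the effect of the data weight on $\mathcal E^0$, with its exact constant, for every $\alpha\ne0$ (Section 3).
2. We do the same for $\mathcal E_{\rm noise}$. The weight is asymptotically harmless exactly when $|\alpha|\le1/2$. Beyond that value the error has a nondegenerate limit law (Section 4).
3. We drop the assumption that the grid is complete, and determine the best error exponent over all weightings in both parameter regimes (Section 5).

Several tools are borrowed. The rank-two commutator in Lemma A.1 is a form of the Christoffel–Darboux formula, which Breuer and Duits (2014) use for variance bounds. Our logarithmic frequency variable diagonalizes the finite Hilbert transform (Koppelman and Pincus, 1959); see also Landau and Widom (1980). Appendix B uses discrete extremal polynomials in the manner of Rakhmanov (1996), and the subordination method behind sharp conjugate-function inequalities (Davis, 1974; Baernstein, 1978).

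## 2 The weighted least-squares fit as an oblique projection

The parameters $\alpha,\beta,\gamma,\mu$ are fixed throughout. We write $e_N=c_\gamma N^{1-2\gamma}$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

Until Section 5 we assume $0<p<N$. Then $\beta$ drops out of (1), and we index the errors by $\alpha$. Let $\psi_k=N^{-1/2}(e^{2\pi ijk/N})_j$ and $V=\operatorname{span}\{\psi_k:k<p\}$. The fitted values are $Ty$, where $T$ is the projection onto $V$ along $\Lambda_N^{2\alpha}V^\perp$. We compare $T$ with the orthogonal projection $P_V$ by setting $\Xi=T-P_V$.

**Lemma 2.1 (Cost of the data weight).** For $\alpha\ne0$ and all $0<p<N$,
$$\mathcal E^\delta_\alpha=\mathcal E^\delta_0+\sum_{k=p}^{N-1}v_k\|\Xi\psi_k\|^2,\qquad v_k=\frac{\sigma^2}N+c_\gamma\sum_{\eta=0}^{\mu-1}t_{k+N\eta}^{-2\gamma},\tag{2}$$
where
$$\mathcal E_0^\delta=c_\gamma\sum_{k=p}^{P-1}t_k^{-2\gamma}+c_\gamma\sum_{k<p}\sum_{\eta=1}^{\mu-1}t_{k+N\eta}^{-2\gamma}+\frac{\sigma^2p}N .$$
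Moreover $0<\|\Xi\|_F^2\le C_\alpha N^{2|\alpha|}$.

The sign of the last term in (2) is the Gauss–Markov principle. The question is its size. For $p/N\to r\in(0,1)$, the answer involves the scale
$$\Gamma_N=\frac1N\Big(\frac{\pi N}{|\alpha|\log N}\Big)^{2|\alpha|}$$
and the operator on $L^2(\mathbb R)$ with kernel
$$\mathcal K(s',s)=\frac1{4\pi\cosh\frac{s-s'}2}\Big(\frac{\sin\pi r}{\cosh s-\operatorname{sgn}(\alpha)\cos\pi r}\Big)^{|\alpha|}.$$

## 3 Sharp error for training with noise-free data

Let $a(\nu)=\sum_{\eta=0}^{\mu-1}(\nu+\eta)^{-2\gamma}$. For $s\in\mathbb R$, define $\nu(s)\in(r,1)$ by $e^s=\sin\pi\nu/\sin\pi(\nu-r)$. The following theorem is proved in Appendix A.

**Theorem 3.1 (Noise-free data).** Let $p/N\to r\in(0,1)$. If $\alpha>0$, then
$$\mathcal E^0_\alpha-\mathcal E^0_0\sim\frac{e_N\Gamma_N}{2\pi}\int_r^1\Big(\frac{2\sin\pi\nu\,\sin\pi(\nu-r)}{\sin\pi r}\Big)^{2\alpha-1}a(\nu)\,d\nu .$$
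If $\alpha<0$, then
$$\mathcal E^0_\alpha-\mathcal E^0_0\sim e_N\Gamma_N\iint\mathcal K(s',s)^2\,a(\nu(s'))\,ds'\,ds .$$

Since $\mathcal E_0^0\asymp e_N$, the ratio $\mathcal E^0_\alpha/\mathcal E^0_0$ tends to $1$ if $|\alpha|\le1/2$ and to infinity otherwise. For $\gamma>1/2$, the error tends to zero if and only if $|\alpha|\le\gamma$. In both statements the logarithm decides the endpoint.

The excess comes from the place where the circle closes up. Samples $N-1$ and $0$ are neighbors, and their weights differ by the factor $N^{|\alpha|}$. The fit nearly interpolates about $\log N$ samples on the heavy side, and it overshoots on the light side.

## 4 Sharp error for training with noisy data

**Theorem 4.1 (Noisy data).** Let $p/N\to r\in(0,1)$, $\alpha\neq0$ and $\sigma>0$. Then
$$\mathcal E_{\rm noise}-\frac{\sigma^2p}N\sim\frac{\sigma^2\Gamma_N}{4\pi^2}\int_{\mathbb R}\Big(\frac{\sin\pi r}{\cosh s-\operatorname{sgn}(\alpha)\cos\pi r}\Big)^{2|\alpha|}ds .$$
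Suppose also that $|\alpha|>1/2$ and that $\delta$ is circular complex Gaussian. With $\hat\theta^0$ the estimator from noise-free data,
$$\frac{\|\hat\theta^\delta-\hat\theta^0\|^2}{\sigma^2\Gamma_N}\ \Longrightarrow\ \sum_i s_i(\mathcal K)^2|g_i|^2 .$$
Here $s_i(\mathcal K)$ are the singular values of $\mathcal K$, and the $g_i$ are independent standard complex Gaussians.

The proof is also in Appendix A. Two cases have elementary constants:
$$\alpha=\tfrac12:\quad\frac{\mathcal E_{\rm noise}}{\sigma^2}=\frac pN+\frac{1-r+o(1)}{\log N},\qquad\qquad\alpha=1:\quad\frac{\mathcal E_{\rm noise}}{\sigma^2}\sim\frac{1+\pi(1-r)\cot\pi r}2\,\frac N{\log^2N}.$$
For $\alpha=1$ the constant decreases in $r$, so using more features reduces the noise error. The small parameter in the proofs is $1/\log N$, so convergence should be expected to be slow.

## 5 Extension to incomplete grids

Now keep each index $j$ independently with probability $q\in(0,1)$, and call the retained set $S$. We use (1) with the rows outside $S$ deleted, and we compute $\mathcal E^\delta$ conditionally on $S$. The case $\sigma=0$ is allowed. Define
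$$R_q(\lambda)=\frac2\pi\int_0^\infty\frac{qe^{-\lambda s}}{1-q+qe^{-\lambda s}}\,\frac{ds}{\cosh s}.$$
This is a decreasing bijection from $\mathbb R$ to $(0,1)$ with $R_q(0)=q$. Let $\lambda(r)$ be its inverse, and put $\lambda(r)=-\infty$ for $r\ge1$. Substituting $e^{-s}$ and using partial fractions, the points $r_-=R_q(2)$ and $r_+=R_q(-2)$ are
$$r_-=\frac{\frac4\pi\sqrt{q(1-q)}\arcsin\sqrt q-q}{1-2q},\qquad r_+=\frac{\frac4\pi\sqrt{q(1-q)}\arccos\sqrt q-q}{1-2q}.$$
At $q=1/2$ these equal $1/2\mp1/\pi$.

**Theorem 5.1 (Missing samples).** Let $p/N\to r\in(0,\mu)$ with $r\ne q$. Put $\lambda=\lambda(r)$ and $\kappa=\max\{0,2/|\lambda|-1\}$, so that $\kappa>0$ exactly when $r_-<r<r_+$.

(i) Replace the two weights in (1) by any invertible matrices, possibly nondiagonal and dependent on $S$. Then
$$\mathcal E^\delta\ge(\sigma^2+e_N)N^{\kappa-o_{\mathbb P}(1)}.$$
Also $\mathcal E^\delta\ge c(\sigma^2+e_N)$ with probability tending to one, for a constant $c>0$.

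(ii) Use the weights in (1). If $r<q$, assume $\alpha=0$ or $|\alpha|<1/2-1/\lambda$. If $r>q$, assume $\beta\ge\gamma/2$. Then
$$\mathcal E^\delta=(\sigma^2+e_N)N^{\kappa+o_{\mathbb P}(1)}.$$
If $r\notin[r_-,r_+]$, then $\mathcal E^\delta=O_{\mathbb P}(\sigma^2+e_N)$.

The proof is in Appendix B. The peak of the double-descent curve thus occupies a whole interval, and no weighting removes it. Losing one percent of the samples already gives $r_-\approx0.82$.

## 6 Concluding remarks

On the complete grid, we have determined the effect of the data weight to leading order at every ratio $0<r<1$. For white noise and exact minimization, the weight always increases the error. Colored noise and early stopping, which ERY also discuss, lie outside this conclusion.

On incomplete grids, we have determined the optimal exponent but not the constant. For $r<q$ and $\alpha$ outside the range in Theorem 5.1(ii), the exponent of the particular estimator (1) remains open.

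## Appendix A. Proofs for the complete grid

Place sample $j$ at the point $x_j\in\mathcal X=\mathbb Z\cap[-N/2,N/2)$ congruent to $j$ modulo $N$. Write $d=\Lambda_N^{-\alpha}$, viewed as multiplication by a function on $\mathcal X$. Then $\Pi=dTd^{-1}$ is the orthogonal projection with range $dV$ and kernel $d^{-1}V^\perp$. Since $\Xi$ maps $V^\perp$ into $V$ and vanishes on $V$,
$$\Xi=(T-T^*)P_{V^\perp},\qquad\|\Xi\|_F^2=\sum_{j<k}|(T-T^*)_{kj}|^2,\qquad (T-T^*)_{kj}=\Pi_{kj}\Big[\Big(\frac{t_k}{t_j}\Big)^\alpha-\Big(\frac{t_j}{t_k}\Big)^\alpha\Big].\tag{3}$$

### A.1 Proof of Lemma 2.1

For $1\le\ell\le N$, define the unimodular function
$$b_\ell(x)=\frac{z-\varrho}{1-\varrho z},\qquad z=e^{2\pi ix/N},\quad\varrho=e^{-2\pi\ell/N}.$$

**Lemma A.1.** The commutator $[\Pi,b_\ell]$ has rank at most two, and
$$\sum_{\ell\le t_j<2\ell}\ \sum_{k>j}|\Pi_{kj}|^2\min\{1,(k-j)^2/t_j^2\}\le C.\tag{4}$$

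*Proof.* Multiplication by $b_\ell$ maps $(1-\varrho z)\operatorname{span}\{1,\dots,z^{p-2}\}$ into $V$. Multiplication by $\bar b_\ell=1/b_\ell$ does the same for $(z-\varrho)\operatorname{span}\{1,\dots,z^{p-2}\}$. Both subspaces have codimension one in $V$. So $(I-\Pi)b_\ell\Pi$ and $\Pi b_\ell(I-\Pi)$ are contractions of rank at most one. This gives the rank bound and
$$\sum_{j,k}|\Pi_{kj}|^2|b_\ell(x_j)-b_\ell(x_k)|^2\le2 .$$
For $j<k$, direct computation gives
$$|b_\ell(x_j)-b_\ell(x_k)|\asymp\frac{\ell\,\min\{k-j,\,N-k+j\}}{(\ell+|x_j|)(\ell+|x_k|)}.$$
Let $\ell\le t_j<2\ell$. If $t_k\le2t_j$, then $k-j\le N/2$ and $|x_k|\le4\ell$, so the right side is at least $c(k-j)/t_j$. If $t_k>2t_j$, both entries of the minimum are at least $(\ell+|x_k|)/4$, so the right side is at least $c$. ∎

*Proof of Lemma 2.1.* Write $y=\sqrt N\sum_{k<N}Y_k\psi_k$, where $Y_k=\sum_\eta\theta_{k+N\eta}+N^{-1/2}\psi_k^*\delta$. Then
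$$\sum_{k<p}\hat\theta_k^\delta\psi_k=\sum_{k<p}Y_k\psi_k+\sum_{k\ge p}Y_k\,\Xi\psi_k .$$
The $Y_k$ with $k\ge p$ have variance $v_k$. They are uncorrelated with each other and with $Y_{k'}-\theta_{k'}$ for $k'<p$. This gives (2) and the formula for $\mathcal E_0^\delta$.

Now sum (4) over dyadic $\ell$ and use (3). Pairs with $t_k\le2t_j$ contribute $O(\log N)$ to $\|\Xi\|_F^2$. The others contribute $O(\sum_\ell(N/\ell)^{2|\alpha|})=O(N^{2|\alpha|})$.

Finally, suppose $\Xi=0$. The identity $d^2T=T^*d^2$ then shows that $P_V$ commutes with $d^2$. The entries of $d$ are distinct, so $P_V$ is diagonal. This is impossible, because its diagonal entries equal $p/N\in(0,1)$. ∎

Lemma A.1 and the bound $\|\Xi\|_F\le CN^{|\alpha|}$ remain valid, with the same proofs, when the samples are restricted to any set $S$ with $|S|\ge p$.

### A.2 The scaling limit

Let $\alpha>0$ and $p/N\to r\in(0,1)$. Define $L$ and $M$ by
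$$M=e^{\pi L}=(N/L)^\alpha .$$
Then $L\sim(\alpha/\pi)\log N$ and $M^2\sim N\Gamma_N$. We regard $\mathbb C^{\mathcal X}$ as a subspace of $\ell^2(\mathbb Z)$ and extend operators by zero.

**Proposition A.2.** There are unitary maps $\mathcal J:L^2(\mathbb R)^2\to\ell^2(\mathbb Z)$, depending on $N$, such that in Hilbert–Schmidt norm
$$M^{-1}\mathcal J^*(T-T^*)\mathcal J\longrightarrow\begin{pmatrix}0&\mathcal K^*\\-\mathcal K&0\end{pmatrix}.$$

*Proof.* Multiplying $d$ by $L^\alpha$ does not change $T$ or $\Pi$. So we take
$$d(x)=\Big(\frac{1+x}L\Big)^{-\alpha}\quad(x\ge0),\qquad d(x)=M^{-1}\Big(1+\frac{1+x}N\Big)^{-\alpha}\quad(x<0).$$
Put $\vartheta=\pi p/N$. After conjugating by a unimodular function on $\mathcal X$, we may assume $\psi_k(x)=N^{-1/2}e^{i\xi_kx}$ with $\xi_k=2\pi(k+\frac12)/N-\vartheta$. Thus $V$ has its frequencies in $(-\vartheta,\vartheta)$, and $V^\perp$ has them in $(\vartheta,2\pi-\vartheta)$.

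*Step 1: a change of frequency variable.* Define
$$\zeta(s)=\frac{e^{s+i\vartheta}-1}{e^s-e^{i\vartheta}},\qquad \phi_x(s)=\sqrt{\frac{\sin\vartheta}\pi}\,\frac{e^{s/2}}{e^s-e^{i\vartheta}}\,\zeta(s)^x,\qquad X(s)=\frac{\cosh s-\cos\vartheta}{\sin\vartheta}.$$
Writing $\zeta=e^{i\xi}$, we have
$$e^s=\sin\tfrac{\xi+\vartheta}2\big/\sin\tfrac{\xi-\vartheta}2 .\tag{5}$$
So $\xi$ maps $\mathbb R$ onto $(\vartheta,2\pi-\vartheta)$, and it maps $\mathbb R+i\pi$ onto $(-\vartheta,\vartheta)$. On both lines $\xi'=-1/X$ and $|\phi_x|^2=|\xi'|/2\pi$. By Parseval's identity,
$$\mathcal I(F,G)(x)=\int_{\mathbb R}\big[\phi_x(s)F(s)+\phi_x(s+i\pi)G(s)\big]e^{iLs}\,ds$$
is a unitary map from $L^2(\mathbb R)^2$ onto $\ell^2(\mathbb Z)$.

Let $\mathbf X=\operatorname{diag}(X(s),X(s+i\pi))$. Its first entry is at least $\tan(\vartheta/2)$, and its second is negative. In limiting expressions, $X$ and $\xi$ are taken at $\vartheta=\pi r$.

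Call a smooth function a *test function* if it and all its derivatives decay faster than every exponential. We have $\phi_x'=(-ix/X+\phi_0'/\phi_0)\phi_x$. For a pair $\mathbf F=(F,G)$ of test functions, integration by parts therefore gives
$$(x/L)\,\mathcal I\mathbf F=\mathcal I(\mathbf X\mathbf F+L^{-1}\mathcal R\mathbf F).\tag{6}$$
Here $\mathcal R$ is a first-order differential operator whose coefficients and their derivatives are $O(e^{|s|})$. The following properties hold for every $m$.

- **(P1)** $\|(1+|x|/L)^m\mathcal I\mathbf F\|=O(1)$. This follows by iterating (6).

- **(P2)** For bounded $\varphi$ with finitely many discontinuities, $\mathcal I^*\varphi(x/L)\mathcal I\to\varphi(\mathbf X)$ strongly. Indeed, (6) gives convergence on a core of $\mathbf X$, hence strong resolvent convergence, and $\mathbf X$ has no eigenvalues.

- **(P3)** If $c<\tan(\pi r/2)$, then $\mathcal I(F,0)(x)=O(L^{-m})$ uniformly for $0\le x\le cL$. The phase $x\xi(s)+Ls$ has derivative $L-x/X\ge c'L$ and higher derivatives $O(L)$, so repeated integration by parts applies.

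- **(P4)** $\mathcal I(0,G)$ is within $O(N^{-m})$ of $V$, and $\mathcal I(F,0)$ is within $O(N^{-m})$ of $V^\perp$. The Fourier series of each sequence vanishes on the opposite arc, and by (P1) the terms with $x\notin\mathcal X$ are negligible.

- **(P5)** Let $\varphi_N$ be uniformly bounded and converge to a piecewise continuous $\varphi$, locally uniformly off a finite set. Then the multiplier $\psi_k\mapsto\varphi_N(\xi_k)\psi_k$, conjugated by $\mathcal I$, converges strongly to multiplication by $\varphi(\xi)$. For $\varphi=e^{\pm i\xi}$ this follows from $\phi_{x\pm1}=\zeta^{\pm1}\phi_x$ and (P1). Trigonometric approximation then covers continuous $\varphi$. What remains is dominated by a continuous bump of arbitrarily small support.

*Step 2: the strong limit of $\Pi$.* Let $\mathcal G$ consist of the functions analytic in $0<\operatorname{Im}s<\pi$ and smooth up to the boundary, with the decay of a test function uniformly in the strip. For $H\in\mathcal G$ write $H^\sharp(s)=H(s+i\pi)$.

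For $x<0$, the function $\phi_x$ has no pole in $0\le\operatorname{Im}s\le\pi$. For $x\ge0$ it has none in $\pi\le\operatorname{Im}s\le2\pi$. Also $\phi_x(s+2\pi i)=-\phi_x(s)$. Shifting the contour by $i\pi$ gives the exact identities
$$\mathcal I(H,0)(x)=M^{-1}\mathcal I(0,H^\sharp)(x)\quad(x<0),\qquad \mathcal I(0,H)(x)=-M^{-1}\mathcal I(H^\sharp,0)(x)\quad(x\ge0).$$
Treating $x<0$ and $x\ge0$ separately and using (P1)–(P3), we obtain in $\ell^2$
$$Md\,\mathcal I(0,H)=\mathcal I(-X^{-\alpha}H^\sharp,H)+o(1),\qquad d^{-1}\mathcal I(H,0)=\mathcal I(X^\alpha H,H^\sharp)+o(1).\tag{7}$$
Here (P3) handles the small positive $x$, where $d$ can be as large as $L^\alpha$. By (P4), the first vector is within $o(1)$ of the range of $\Pi$, and the second is within $o(1)$ of its kernel.

We next remove the factors $X^{\pm\alpha}$. Let $\Omega$ be a zero-free analytic function in the strip such that $\log|\Omega|$ is the Poisson integral of $0$ on the lower edge and $-\alpha\log X(\operatorname{Re}s)$ on the upper edge. These boundary data have bounded derivatives of every positive order, and hence so does $\log\Omega$. Therefore multiplication by $1/\Omega$, or by $\widetilde\Omega(s)=\overline{\Omega(\bar s+i\pi)}$, preserves $\mathcal G$.

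On $\mathbb R$, the functions $\Omega_0=\Omega$ and $\Omega_1=X^\alpha\Omega^\sharp$ are unimodular. Set $\mathcal J=\mathcal I\operatorname{diag}(\bar\Omega_1,\bar\Omega_0)$. Properties (P2) and (P5) hold for $\mathcal J$ as well. Applying the two parts of (7) to $H/\Omega$ and $\widetilde\Omega H$ gives
$$(I-\Pi)\mathcal J(-H^\sharp,H)\to0,\qquad \Pi\mathcal J(H,H^\sharp)\to0 .$$
Under the Fourier transform in $s$, with dual variable $\omega$, these two pairs become $(-e^{-\pi\omega},1)\hat H$ and $(1,e^{-\pi\omega})\hat H$. As $H$ runs over translates of a Gaussian, they span dense subspaces of two complementary orthogonal subspaces. Hence $\mathcal J^*\Pi\mathcal J$ converges strongly to the Fourier multiplier
$$\Pi_\infty=\frac1{2\cosh\pi\omega}\begin{pmatrix}e^{-\pi\omega}&-1\\-1&e^{\pi\omega}\end{pmatrix}.$$
Its off-diagonal blocks have kernel $-\big(4\pi\cosh\frac{s-s'}2\big)^{-1}$.

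*Step 3: Hilbert–Schmidt convergence of a commutator.* Uniformly on $\mathcal X$ we have $b_L(x)=b(x/L)+o(1)$, where $b(y)=(1+iy)/(1-iy)$. So $C_N=\mathcal J^*[\Pi,b_L]\mathcal J$ converges strongly to $C_\infty=[\Pi_\infty,b(\mathbf X)]$, and the adjoints converge too. Observe that
$$X(s)-X(s'+i\pi)=\frac{2\cosh\frac{s+s'}2\cosh\frac{s-s'}2}{\sin\pi r}.$$
The lower left block of $C_\infty$ therefore has kernel $\cosh\frac{s+s'}2$, multiplied by nonvanishing functions of $s$ and of $s'$. This block has rank two.

Choose maps $U_1,U_2:\mathbb C^2\to L^2(\mathbb R)^2$ with $U_2^*C_\infty U_1$ invertible. By Lemma A.1, $C_N$ has rank at most two. So for large $N$,
$$C_N=(C_NU_1)(U_2^*C_NU_1)^{-1}(C_N^*U_2)^* .$$
All three factors converge in norm. Thus $C_N\to C_\infty$ in Hilbert–Schmidt norm.

*Step 4: the first samples are nearly interpolated.* We claim that for some small $\varepsilon_0>0$ and $c>0$,
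$$\|(I-\Pi)\mathbf 1_{\{j\}}\|\le e^{-cL}\qquad(0\le j\le\varepsilon_0L).\tag{8}$$
By Runge's theorem there is a fixed polynomial $h$ with $h(0)=1$ and $|h(e^{i\xi})|\le1/10$ on $[\vartheta,2\pi-\vartheta]$ for all large $N$. Put $n=\lceil\varepsilon_0L\rceil$ and
$$Q=\sum_{l\le n}\binom{2n}l(1-h)^lh^{2n-l}.$$
Then $Q(z)=1+O(z^{n+1})$ at the origin. Also $|Q|\le2^{-n}$ on that arc, and $|Q|\le C_1^n$ on the unit circle.

Define $w$ by $\sum_xw(x)z^{-x}=z^{-j}Q(z)$. Then $w-\mathbf 1_{\{j\}}$ is supported in $[-Cn,-1]$. Moreover $\|w\|\le C_1^n$ and $\operatorname{dist}(w,V)\le2^{-n}$. It follows that
$$d(j)\,\|(I-\Pi)\mathbf 1_{\{j\}}\|\le L^\alpha2^{-n}+2^\alpha M^{-1}C_1^n .$$
For small $\varepsilon_0$ we have $d(j)\ge1$ and $C_1^n\le M^{1/2}$, which proves (8). We also require $\varepsilon_0<\tan(\pi r/2)$.

*Step 5: conclusion.* Fix $R>1$ and $R'>2R$. Consider the rectangle of entries with $\varepsilon_0L\le j\le RL$ and $-R'L\le x_k<0$. There (3) gives, uniformly,
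$$M^{-1}(T-T^*)_{kj}=[\Pi,b_L]_{kj}\Big(\frac{(j/L)^{-\alpha}}{b(j/L)-b(x_k/L)}+o(1)\Big).$$
The fraction is continuous in $(x_k/L,j/L)$ on the closed rectangle. It is therefore a uniform limit of finite sums of products of functions of one variable. Entrywise multiplication increases the Hilbert–Schmidt norm by at most the supremum of the multiplier. So Step 3 and (P2) show that this part, conjugated by $\mathcal J$, converges to $-\mathcal K$ restricted to $X(s)\le R$ and $|X(s'+i\pi)|\le R'$.

It remains to bound the contribution of the other pairs $j<k$ to the squared norm. Always $M^{-2}(t_k/t_j)^{2\alpha}\le(L/t_j)^{2\alpha}$.

- Pairs with $t_k\le2t_j$ contribute $O(M^{-2}\log N)$, by (4).
- Pairs with $j<\varepsilon_0L$ contribute $o(1)$, by (8).
- Pairs with $j>RL$ and $t_k>2t_j$ contribute $O(R^{-2\alpha})$, by (4).
- Among the rest, those with $0\le x_k\le R'L$ contribute $O_{R'}(M^{-2})$, by (4).
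- The remaining pairs have $|x_k|>R'L$ and contribute at most $C_R\|\mathbf 1_{|x|>R'L}[\Pi,b_L]\|_F^2$. By Step 3, the limit of this quantity tends to zero as $R'\to\infty$.

Let $N$, then $R'$, then $R$ tend to infinity. The entries with $j>k$ follow because $T-T^*$ is skew-adjoint, and its diagonal vanishes. ∎

### A.3 Proofs of Theorems 3.1 and 4.1

Let $\mathsf v$ be the frequency multiplier equal to $v_k$ for $k\ge p$ and to zero for $k<p$. By (3), the sum in (2) equals $\|(T-T^*)\mathsf v^{1/2}\|_F^2$. Uniformly for $k\ge p$,
$$Nv_k=\sigma^2+e_N\big(a(k/N)+o(1)\big).$$
We treat the two summands separately.

Let $\alpha>0$. By (5), $V^\perp$ corresponds to the first component, and the frequency $k/N$ corresponds to $\nu(s)$. Proposition A.2 and (P5) give the two contributions
$$\sigma^2\Gamma_N\big(\|\mathcal K\|_F^2+o(1)\big),\qquad e_N\Gamma_N\Big(\iint\mathcal K(s',s)^2a(\nu(s))\,ds'ds+o(1)\Big).$$
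The stated formulas now follow from
$$\int\mathcal K(s',s)^2ds'=\frac{X(s)^{-2\alpha}}{4\pi^2},\qquad X=\frac{\sin\pi r}{2\sin\pi\nu\,\sin\pi(\nu-r)},\qquad|ds|=2\pi X\,|d\nu| .$$

Let $\alpha<0$. Then $T'=I-T^*$ is the weighted projection onto $V^\perp$ with exponent $|\alpha|$, and $T'-T'^*=T-T^*$. The space $V^\perp$ also consists of consecutive frequencies. So Proposition A.2 applies to $T'$, with $1-r$ in place of $r$. Now $\mathsf v$ acts on the second component, where by (5) the frequency $k/N$ corresponds to $\nu(-s')$. Since $\mathcal K(-s',-s)=\mathcal K(s',s)$, we obtain the formulas for $\alpha<0$.

For the limit law, note that $\|\hat\theta^\delta-\hat\theta^0\|^2=N^{-1}\|P_V\delta+\Xi\delta\|^2$. When $|\alpha|>1/2$ we have $\Gamma_N\to\infty$, so $P_V\delta$ is negligible. The variable $\|\Xi\delta\|^2$ has the law of $\sigma^2\sum_is_i(\Xi)^2|g_i|^2$. By the Hilbert–Schmidt convergence above, the singular values of $\Xi/M$ converge in $\ell^2$ to those of $\mathcal K$. ∎

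## Appendix B. Proofs for incomplete grids

Auxiliary notation in this appendix is independent of Appendix A. Let $A=N^{-1/2}(e^{2\pi ijk/N})_{j\in S,\,k<p}$. This Vandermonde matrix has full rank. For $u>0$, let $\|\cdot\|_u$ denote the $\ell^u$ quasi-norm of the singular values. Theorem 5.1 rests on the following estimate.

**Proposition B.1.** Let $p/N\to r>0$ with $r\ne q$.

(a) For $0<u<|\lambda(r)|$, we have $\|A^+\|_u^u=O_{\mathbb P}(N)$.

(b) If $r<1$, then $\|A^+\|\ge N^{1/|\lambda(r)|-o_{\mathbb P}(1)}$.

We first study a grid of $n$ points, and then transfer the result to windows of length $n=O(\log N)$.

### B.1 An inequality for Green functions

Let $m$ be normalized arc length on the unit circle. For a bounded density $\tau$, the potential $U^\tau(z)=\int\log|z-\zeta|\,\tau(\zeta)\,dm(\zeta)$ is continuous.

Let $E\not\ni1$ be a nonempty finite union of nondegenerate closed arcs. Let $G\ge0$ be the Green function of its complement with pole at $1$. It vanishes on $E$ and is continuous away from $1$. There is a probability measure $\omega$ on $E$ such that
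$$G(z)=\bar G+\int\log|z-\zeta|\,d\omega(\zeta)-\log|z-1| .$$
This is the usual representation by the equilibrium measure, after the map $z\mapsto1/(z-1)$ (Ransford, 1995, Chapter 4). Integration over the circle gives $\bar G=\int G\,dm$. We also get $\|G\|_{L^2(m)}\le\bar G+C$ and
$$U^\tau(1)-\int U^\tau d\omega=\int G\,(\bar\tau-\tau)\,dm,\qquad\bar\tau=\int\tau\,dm .\tag{9}$$

**Lemma B.2.** Let $\varphi\in C^1[0,\infty)$ be convex, with bounded derivative and $\varphi(0)=0$. Then
$$\int\varphi(G)\,dm\le\bar G\cdot\frac2\pi\int_0^\infty\frac{\varphi'(\bar G+s)}{\cosh s}\,ds .$$

*Proof.* Linear functions give equality, so we may assume $\varphi'\ge0$. Extend $\varphi$ to an odd function on $\mathbb R$. In the strip $|y|<\pi/2$, the Poisson integral of the boundary values $\varphi(x)$ is
$$\Phi(x+iy)=\mathbb E\,\varphi\big(x+\operatorname{arsinh}(\mathsf C\cos y)\big),$$
where $\mathsf C$ is a standard Cauchy variable. It vanishes for $x=0$. Since $\varphi(x)$ is subharmonic for $x>0$, the maximum principle gives $\varphi(x)\le\Phi(x+iy)$ on the half-strip $x>0$. There we also have $\partial_x\Phi\le\mathbb E\varphi'(x+|\operatorname{arsinh}\mathsf C|)$.

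In the unit disk, $G$ is the real part of
$$F(z)=\bar G+\int\log\frac{1-\bar\zeta z}{1-z}\,d\omega(\zeta).$$
Each fraction maps the disk onto a half-plane whose boundary passes through $0$. So $\operatorname{Im}F$ lies in an interval of length $\pi$. After adding an imaginary constant, $F$ maps the disk into the half-strip. Fatou's lemma and the mean value property give
$$\int\varphi(G)\,dm\le\Phi(F(0))\le\bar G\,\mathbb E\varphi'(\bar G+|\operatorname{arsinh}\mathsf C|).$$
Finally, $\operatorname{arsinh}\mathsf C$ has density $1/(\pi\cosh s)$. ∎

### B.2 Large deviations on a small grid

Let $S_n$ be a Bernoulli$(q)$ subset of the $n$th roots of unity. Put
$$\chi(s)=\log(1-q+qe^s),\qquad\chi^*(g)=g\log\frac gq+(1-g)\log\frac{1-g}{1-q}\ge2(g-q)^2 .$$
The measures $n^{-1}\sum_{z\in S_n}\delta_z$ satisfy a large deviation principle in the weak topology, with speed $n$. The rate is $I(g)=\int\chi^*(g)\,dm$ at $g\,dm$ with $0\le g\le1$, and it is infinite at all other measures. This is Mogulskii's theorem (Dembo and Zeitouni, 1998, Theorem 5.1.2), applied to the distribution functions.

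Define
$$Y_n(r)=\sup\{|Q(1)|:\deg Q<\lfloor rn\rfloor,\ |Q|\le1\text{ on }S_n\}.$$

**Lemma B.3.** Let $0<r<q$.

(a) If $0<u<\lambda(r)$, then for every sufficiently small $b>0$ and all large $n$,
$$\mathbb P(Y_n(r)>e^{bn})\le e^{-ubn}.$$

(b) If $u>\lambda(r)$, there are arbitrarily small $b>0$ such that, for large $n$, the following event has probability at least $e^{-ubn}$. Some polynomial $Q$ of degree less than $rn$ satisfies $|Q|\le Q(1)=1$ on all $n$th roots of unity, and $|Q|\le e^{-bn}$ on $S_n$.

*Proof of (a).* Suppose the bound fails for infinitely many $n$. By compactness and the large deviation upper bound, there is a subsequence of configurations with $Y_n>e^{bn}$ whose measures converge to some $g\,dm$ with $I(g)\le ub$. Then $\|g-q\|_{L^2}\le C\sqrt b$. In particular $\int g\,dm>r$ when $b$ is small.

Choose $F_n\subset S_n$ of size $\lfloor rn\rfloor$ maximizing the modulus of the Vandermonde determinant. Let $Q_n$ be the monic polynomial with these zeros. Along a further subsequence, the measures of $F_n$ converge to $\tau\,dm$, with $\tau\le g$ and $\bar\tau=r$. Uniformly over roots of unity $z\notin F_n$,
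$$n^{-1}\log|Q_n(z)|=U^\tau(z)+o(1),$$
because the zeros within distance $\varepsilon$ of $z$ contribute $O(\varepsilon\log(1/\varepsilon))$.

Maximality gives $|Q_n(z)|\le2|Q_n'(\zeta)|$ for $z\in S_n\setminus F_n$ and $\zeta\in F_n$. Also $1\notin S_n$, since $Y_n>1$. Lagrange interpolation on $F_n$ now gives
$$Y_n\le n^2|Q_n(1)|/|Q_n(z)|\qquad(z\in S_n\setminus F_n).$$
Hence $U^\tau\le U^\tau(1)-b$ on the support of $(g-\tau)\,dm$, which is nonempty.

For $0<\varepsilon<b$, cover this support by a finite union $E$ of closed arcs on which $U^\tau\le U^\tau(1)-b+\varepsilon$. We have $\tau=g$ almost everywhere off $E$, so (9) gives
$$0<b-\varepsilon\le\int G(r-g)\,dm .\tag{10}$$
It follows that $(q-r)\bar G\le\int G(q-g)\,dm\le C(1+\bar G)\sqrt b$. Thus $\bar G=O(\sqrt b)$.

Fix $u'\in(u,\lambda(r))$ and let $\varphi(s)=\chi(-u's)+u'rs$. Then
$$\frac2\pi\int_0^\infty\frac{\varphi'(s)}{\cosh s}\,ds=u'\big(r-R_q(u')\big)<0 .$$
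So Lemma B.2 gives $\int\varphi(G)\,dm\le0$ when $b$ is small. Combining (10) with $-u'Gg\le\chi^*(g)+\chi(-u'G)$, we obtain
$$u'(b-\varepsilon)\le I(g)+\int\varphi(G)\,dm\le ub .$$
This is false for small $\varepsilon$.

*Proof of (b).* Choose $r'<r''<r$ with $\lambda'=\lambda(r')<u$. Let $G_0(x)=\operatorname{arcosh}(1/|x|)$ on $[-1,1]$, and let $G_0=0$ elsewhere. Put $g=\chi'(-\lambda'G_0)$. The substitution $x=1/\cosh s$ and the identity $|\{G_0>s\}|=2/\cosh s$ give
$$\int_{-1}^1\frac{g\,dx}{\pi\sqrt{1-x^2}}=r',\qquad\int G_0\,dx=\pi,\qquad\int\chi(-\lambda'G_0)\,dx=-\pi\lambda'r' .$$
Since $\chi^*(g)=-\lambda'G_0g-\chi(-\lambda'G_0)$, we conclude that
$$0<\int\chi^*(g)\,dx=\lambda'B_0,\qquad B_0:=\int G_0(r'-g)\,dx .\tag{11}$$

The function $g(\cos t)-r'$ is Hölder continuous, even and $\pi$-periodic, with mean zero. Its Schwarz integral is therefore continuous on the closed disk and has the form $\sum_{k\ge1}c_k\zeta^{2k}$ with real $c_k$. Through $z=(\zeta+\zeta^{-1})/2$ it defines an analytic function $W$ in the upper half-plane, continuous up to the boundary, with these properties:

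- $W(z)=O(|z|^{-2})$ at infinity, and $\operatorname{Re}W\ge-r'$;
- $\operatorname{Re}W=g-r'$ on $[-1,1]$;
- $W$ is real on the rest of the real line.

For small $a>0$ and $|t|\le\pi$, set
$$W_a(t)=\sum_{l\in\mathbb Z}W\Big(\frac{t+2\pi l}a\Big),\qquad\tau(e^{it})=r''+\operatorname{Re}W_a(t),\qquad g_a(e^{it})=g(t/a).$$
Let $E=\{e^{it}:a\le|t|\le\pi\}$. The terms with $l\ne0$ sum to $O(a^2)$. So $\tau\ge0$ everywhere, and $\tau\ge g_a$ off $E$.

The function $W_a$ extends analytically to the upper half-plane and vanishes at $i\infty$, so it has only positive Fourier modes. Hence $\bar\tau=r''$ and $\frac d{dt}U^\tau(e^{it})=\frac12\operatorname{Im}W_a(t)$. Thus $U^\tau$ equals a constant $c$ on $E$. The Green function for $E$ is $G_0(\tan\frac t2/\tan\frac a2)$. By (9) and (11), as $a\to0$,
$$U^\tau(1)-c=\frac a{2\pi}(B_0+o(1)),\qquad I(g_a)=\frac a{2\pi}\lambda'B_0 .$$
Fix a small $a$, and choose $b$ with $I(g_a)/u<b<U^\tau(1)-c$.

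Consider any configurations whose measures converge to $g_a\,dm$. Let $Q_n$ be a monic polynomial vanishing on $S_n\setminus E$, with further zeros on the circle chosen so that its zero counting measure, divided by $n$, tends to $\tau\,dm$. Its degree is $(r''+o(1))n$. Upper semicontinuity of the logarithmic kernel gives
$$\max_E|Q_n|\le e^{nc+o(n)}.$$
Convergence of the potentials inside the disk and the maximum principle give
$$\max_{|z|=1}|Q_n|\ge e^{nU^\tau(1)-o(n)}.$$
The maximum over the $n$th roots of unity is smaller by at most a factor $n$. So, for large $n$, it exceeds $e^{bn}\max_{S_n}|Q_n|$.

This holds along every such sequence of configurations. It therefore holds throughout some weak neighborhood of $g_a\,dm$ for all large $n$. That neighborhood has probability at least $e^{-nI(g_a)-o(n)}$. By rotation invariance, requiring the maximum to be at $1$ costs at most a factor $n$. ∎

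### B.3 Proof of Proposition B.1

*Localization.* Fix $\varepsilon>0$. Put $k=\lfloor\varepsilon n/2\rfloor$ and
$$h(x)=\Big(\frac{\sin(\pi\varepsilon x/k)}{\pi\varepsilon x/k}\Big)^k .$$
Then $h(0)=1$ and $|h|\le1$. For large $n$, summing over integers,
$$\sum_{|x|\ge n/2}|h(x)|\le Cn\pi^{-k}\le e^{-\varepsilon n/2}.$$
The spectrum of $h$ lies in $[-\varepsilon/2,\varepsilon/2]$, measured in cycles per unit length. Let $f$ be a finite exponential sum with frequencies in $[0,r_1]$. By Poisson summation, the $n'$-periodization of $fh$ is, up to a unimodular factor, a polynomial in $e^{2\pi ix/n'}$ of degree at most $(r_1+\varepsilon)n'$.

*Part (a) for $r<q$.* Choose $u'$ and $\varepsilon$ with $u<u'<\lambda(r+2\varepsilon)$, and take $b\le\varepsilon/4$ small. For a site $x\in\mathbb Z_N$, view $S\cap[x-n/2,x+n/2)$ as a subset of the $n$th roots of unity, with $x$ placed at $1$. Call $x$ *bad* if this set has $Y_n(r+2\varepsilon)>e^{bn}$. By Lemma B.3(a), the number $Z_n$ of bad sites satisfies $\mathbb EZ_n\le Ne^{-u'bn}$ for $n_0\le n\le N$.

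Let $f\in V$, and let $x$ be a site that is not bad. Periodizing $f(x+\cdot)h$ with period $n$ gives
$$|f(x)|\le e^{bn}\max_{j\in S\cap[x-n/2,\,x+n/2)}|f(j)|+2e^{bn}\sum_{|y|\ge n/2}|h(y)f(x+y)| .$$
Suppose that $f$ vanishes at all bad sites, and take $\ell^2$ norms in $x$. The last term is absorbed by the left side, leaving
$$\|f\|\le2\sqrt n\,e^{bn}\,\|f|_S\| .$$
So at most $Z_n$ singular values of $A$ lie below $s_n=e^{-bn}/(2\sqrt n)$.

With probability tending to one, $Z_{n_1}=0$ for $n_1=\lceil2\log N/(u'b)\rceil$. On this event,
$$\|A^+\|_u^u\le CN+\sum_{n_0\le n<n_1}s_{n+1}^{-u}Z_n .$$
The right side has expectation $O(N)$, because $u<u'$.

*Part (b) for $r<q$.* Take $u>\lambda(r-2\varepsilon)$, and take $b\le\varepsilon/4$ from Lemma B.3(b) at the ratio $r-2\varepsilon$. Put $n=\lfloor(1-\varepsilon)\log N/(ub)\rfloor$. The event in that lemma occurs independently in $\lfloor N/n\rfloor$ disjoint windows, each time with probability at least $N^{-1+\varepsilon}$. So with probability tending to one it occurs in some window, which we center at $0$.

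Periodize $Q(e^{2\pi ix/n})h(x)$ with period $N$. Up to a unimodular factor, the result is some $f\in V$ with
$$|f(0)|\ge\tfrac12,\qquad\|f|_S\|\le\sqrt n\,e^{-bn}+e^{-\varepsilon n/2}.$$
Hence $\|A^+\|\ge N^{(1-\varepsilon)/u-o(1)}$. Let $\varepsilon\downarrow0$ and $u\downarrow\lambda(r)$.

*The case $q<r<1$.* Let $A'$ and $A''$ be the blocks of the unitary Fourier matrix with columns $p,\dots,N-1$ and with rows $S^c$ and $S$ respectively. Then
$$AA^*=I-A''A''^*,\qquad A'^*A'=I-A''^*A'' .$$
So, when $|S|\le p$, the matrices $A$ and $A'$ have the same singular values other than $1$. Up to row phases, $A'$ is the matrix already treated, with parameters $1-q$ and $1-r$. Both claims follow from the identity $R_{1-q}(\lambda)=1-R_q(-\lambda)$.

*The case $r\ge1$.* Keep only the first $\lfloor r_1N\rfloor$ columns, where $q<r_1<1$ and $|\lambda(r_1)|>u$. This can only decrease the singular values, so (a) follows from the previous case. ∎

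### B.4 Proof of Theorem 5.1

Let $B=N^{-1/2}(e^{2\pi ijk/N})_{j\in S,\,p\le k<P}$, so that $AA^*+BB^*=\mu I$. Split the covariance of $\theta$ into the corresponding blocks $K_1$ and $K_2$. Write $\hat\theta^\delta=N^{-1/2}Zy$. Then
$$\mathcal E^\delta=\|(I-ZA)K_1^{1/2}\|_F^2+\|ZBK_2^{1/2}\|_F^2+\operatorname{tr}K_2+\frac{\sigma^2}N\|Z\|_F^2 .\tag{12}$$
The diagonal entries of $K_2$ are comparable to $e_N/N$, and $\operatorname{tr}K_2\asymp e_N$.

We have $\|A^+\|_F^2\ge\min\{p,|S|\}/\mu$, and $\|A^+\|\le\|A^+\|_F\le\|A^+\|_u$ for $u\le2$. So Proposition B.1 gives
$$\|A^+\|_F^2=N^{1+\kappa+o_{\mathbb P}(1)},\qquad\text{and}\qquad\|A^+\|_F^2=O_{\mathbb P}(N)\ \text{ if }|\lambda|>2 .\tag{13}$$

*Part (i).* If $|S|\ge p$, then $ZA=I$. Hence $\|Z\|_F\ge\|A^+\|_F$ and $\|ZB\|_F^2=\mu\|Z\|_F^2-p$. If $|S|\le p$, then $AZ=I$. Hence $\|Zv\|\ge\|A^+v\|$ for all $v$, and $\|ZB\|_F^2\ge\mu\|A^+\|_F^2-|S|$. In both cases (12) gives
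$$\mathcal E^\delta\ge c(\sigma^2+e_N)\|A^+\|_F^2/N ,$$
which proves (i).

*Part (ii) for $r<q$.* With probability tending to one, the first term of (12) vanishes. The others total at most $C(\sigma^2+e_N)(1+\|Z\|_F^2/N)$. Here $Z=A^++A^+\Xi$, with $\Xi$ defined on the retained samples. If $\alpha=0$, then $\Xi=0$. Otherwise, the remark ending Section A.1 and Proposition B.1(a) give
$$\|A^+\Xi\|_F\le N^{1/\lambda+|\alpha|+o_{\mathbb P}(1)}=o_{\mathbb P}(\sqrt N).$$
In either case (13) finishes the proof.

*Part (ii) for $r>q$.* The data are interpolated, so $\alpha$ drops out. Thus $Z=D(AD)^+$ with $D=(\Lambda_p/N)^{-\beta}$. Split the coefficients at $k=\lfloor\varepsilon N\rfloor$ into low and high parts, and write $A=[A_l\ A_h]$.

Minimality of the weighted norm gives $\|D^{-1}Zv\|\le\|D^{-1}A^+v\|$. Therefore $\|Z_hv\|\le C_\varepsilon\|A^+v\|$ for all $v$. From $AZ=I$ we also have
$$Z_l=A_l^+(I-A_hZ_h).$$
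Given $u<|\lambda|$, choose $u_1\in(u,|\lambda|)$ and define $u_2$ by $1/u=1/u_1+1/u_2$. Take $\varepsilon$ so small that $\lambda(\varepsilon)>\max\{u_2,4\}$. Apply Proposition B.1(a) to $A$ and to $A_l$. Hölder's inequality for singular values then gives $\|Z\|_u^u=O_{\mathbb P}(N)$. So $Z$ satisfies the upper bounds in (13), and this controls the last three terms of (12).

For the first term, let $\Pi_0$ be the orthogonal projection onto $\ker(AD)$, and put $H=D\Pi_0$. Then $\|H_h\|\le C_\varepsilon$. Since $AH=0$, we have $H_l=-A_l^+A_hH_h$, and hence $\|H\|_4^4=O_{\mathbb P}(N)$. Finally,
$$(I-ZA)K_1^{1/2}=HH^*D^{-2}K_1^{1/2}=(e_N/N)^{1/2}\,HH^*(\Lambda_p/N)^{2\beta-\gamma}.$$
The last factor is bounded because $2\beta\ge\gamma$. The first term of (12) is therefore $O_{\mathbb P}(e_N)$. ∎
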